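# Exact Growth and Mistake Exponents for the Soft-Thresholding Perceptron

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how large the weights of a perceptron can become when each update soft-thresholds only the features present in the current example, as in the sparse learner of Xie, Fan, Verscheure and Ren. Their analysis gives the usual bounds: weights of order $\sqrt t$ after $t$ updates, and a number of updates quadratic in the inverse margin. We determine the true exponents. First, the weights satisfy $\|\mathbf w\|_p^p=O(t)$ in every dimension, where $p>2$ solves an explicit equation in the feature magnitudes and the threshold $\lambda$. Second, the mistake exponent is $p/(p-1)<2$. Both exponents are attained, on datasets where the order of presentation does not matter. For arbitrary examples in the unit ball there is a phase transition: $p=2+\Theta(\lambda)$ for small $\lambda$, and $p=3$ exactly when $\lambda\ge 2/(3\sqrt3)$. Lastly, in dimension $d$ the weights are bounded on every stream, with worst-case radius $\Theta(\lambda^{-d})$. As consequences, the method needs fewer mantissa bits than was known, but it can be polynomially slower and denser than the ordinary perceptron.

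## 1 Introduction

This paper studies the sparse large margin learner of Xie et al. [16]. Write $\mathbf z=y\mathbf x\in\mathbb R^d$ for a labeled example, $J(\mathbf z)$ for its support, and $S(a,\lambda)=\operatorname{sgn}(a)(|a|-\lambda)_+$. The learner starts from $\mathbf w=\mathbf 0$. Whenever $\langle\mathbf w,\mathbf z\rangle\le\tau$, it moves to

$$
w'_j=\begin{cases}S(w_j+z_j,\lambda),& j\in J(\mathbf z),\\ w_j,& j\notin J(\mathbf z).\end{cases}\tag{1}
$$

By rescaling, we take the learning rate to be 1 and $\|\mathbf z\|_2\le1$. We assume $\tau\ge0$ and $0<\lambda<1$, since nothing moves when $\lambda\ge1$. We omit the test in [16] that halts training at a prescribed density.

Most shrinkage methods act on the whole model [5, 9, 13]. Rule (1) acts only on the active features, so it does not penalize a feature for being rare. Ma and Zheng [10] adopt the same principle under the name informative truncation. The convergence and rounding-error guarantees of [16] both rest on the estimate $\|\mathbf w^{(t)}\|_2=O(\sqrt t)$, which also holds without shrinkage. To our knowledge, the actual effect of rule (1) on the growth of the weights has not been determined.

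We show that it changes the exponent. A large weight can increase only when other weights on the same example pull against it, and those weights then decrease. Thresholding makes each such transfer lossy, and the losses compound across scales. For instance, if every example has $k\ge3$ non-zero entries of magnitude $\zeta>\lambda$, the largest weight grows in the worst case like $t^{1/p}$, where

$$
p=2+\log_{k-1}\frac{\zeta+\lambda}{\zeta-\lambda}.\tag{2}
$$

We find the exponent for general magnitudes and derive the matching mistake bound. Table 1 gives the outcome for arbitrary examples in the unit ball.

Table 1: Worst-case size of the model for fixed $\lambda,\tau>0$

| Coordinates thresholded | Largest weight within $t$ updates, any $d$ | Largest norm in dimension $d\ge2$, any $t$ |
|---|---|---|
| None | $\Theta(t^{1/2})$ | Unbounded |
| All | $O(1)$ | $O(1)$ |
| Active, bound in [16] | $O(t^{1/2})$ | No bound given |
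| Active, this paper | $\Theta(t^{1/p^*})$ with $2<p^*(\lambda)\le3$ | $\Theta(\lambda^{-d})$ |

## 2 Limits of the Euclidean Analysis

A *run* is a sequence of updates (1) from $\mathbf w^{(0)}=\mathbf 0$. Its $t$-th update uses the example $\mathbf z_t$, and every update counts as a mistake. A run on a set $Z$ is *complete* if its last model has $\langle\mathbf w,\mathbf z\rangle>\tau$ for all $\mathbf z\in Z$. The *ordinary perceptron* is rule (1) with $\lambda=0$. We write $\|\cdot\|$ for the Euclidean norm, $\mathbf w_I$ for the restriction of $\mathbf w$ to an index set $I$, and $\kappa=1+2\tau$.

### 2.1 Growth under No Shrinkage and Full Shrinkage

For every real $a$ we have $S(a,\lambda)^2+2\lambda|S(a,\lambda)|\le a^2$. Hence, for every $I$,

$$
\|\mathbf w'_I\|^2\le\|\mathbf w_I\|^2+2\langle\mathbf w_I,\mathbf z_I\rangle+1-2\lambda\|\mathbf w'_{I\cap J(\mathbf z)}\|_1 .\tag{3}
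$$

Taking $I=[d]$ and summing over a run gives

$$
\|\mathbf w^{(T)}\|^2+2\lambda\sum_{t\le T}\|\mathbf w^{(t)}_{J(\mathbf z_t)}\|_1\le\kappa T.\tag{4}
$$

This is Novikoff's estimate [12], as adapted in [16].

When $\lambda=0$, unit examples orthogonal to the current model attain the rate $\sqrt T$ in the plane. When all coordinates are thresholded, (3) holds with $[d]$ in place of $J(\mathbf z)$. An update that increases the norm then ends with $\|\mathbf w'\|_1<\kappa/(2\lambda)$, so the model stays bounded. Constant multiplicative shrinking has the same effect [13]. This argument does not apply to rule (1), because a large weight loses nothing while its feature is absent.

### 2.2 The Separability Condition

Define $\mu(\mathbf u,\mathbf z)=\langle\mathbf u,\mathbf z\rangle-\lambda\|\mathbf u_{J(\mathbf z)}\|_1$. Thresholding moves each active coordinate by at most $\lambda$, so

$$
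\langle\mathbf u,\mathbf w'-\mathbf w\rangle\ge\mu(\mathbf u,\mathbf z).\tag{5}
$$

Call $\mathbf u$ a *$\lambda$-separator* of $Z$ if $\mu(\mathbf u,\mathbf z)\ge1$ for all $\mathbf z\in Z$. By (4) and (5), every run on $Z$ then has at most $\kappa\|\mathbf u\|^2$ updates. This is the argument of [16, Theorem 2]. Its hypothesis cannot be weakened further.

**Lemma 1.** *A finite set $Z$ has a $\lambda$-separator if and only if, for every $\tau\ge 0$, all runs on $Z$ are finite.*

*Proof.* One direction was just shown. Suppose there is no $\lambda$-separator. The function $\mu(\cdot,\mathbf z)$ is concave and positively homogeneous. The minimax theorem on the unit cube therefore gives a distribution $\pi$ on $Z$ with $\sum_{\mathbf z}\pi_{\mathbf z}\mu(\mathbf u,\mathbf z)\le0$ for all $\mathbf u$.

List the pairs $(\mathbf z,n)$ with $\pi_{\mathbf z}>0$ and $n\ge1$ in increasing order of $n/\pi_{\mathbf z}$. Every window of length $T$ contains $\pi_{\mathbf z}T+O(1)$ copies of $\mathbf z$. So the sums of $\mu(\pm\mathbf e_j,\mathbf z)$ over windows are bounded above by a constant.

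Apply (1) along this list, ignoring the test against $\tau$. A step that ends with $w'_j>0$ has $w'_j-w_j=\mu(\mathbf e_j,\mathbf z)$. Summing from the last time that $w_j\le0$ bounds $w_j$ above, and symmetrically it is bounded below. For large $\tau$ every step passes the test, which gives an infinite run. ∎

The hypothesis stated in [16] is stronger, since it also charges $\lambda|u_j|$ for absent features. Under that hypothesis the quadratic bound can be replaced by a linear one.

**Lemma 2.** *If $\|\mathbf u\|=1$ and $\langle\mathbf u,\mathbf z\rangle-\lambda\|\mathbf u\|_1\ge\gamma>0$ on $Z$, then every run on $Z$ has at most $3\kappa/(\lambda\gamma)$ updates.*

*Proof.* Consider $T$ updates and let $\alpha_t=\sum_{j\notin J(\mathbf z_t)}|u_j|$. Then $\mu(\mathbf u,\mathbf z_t)\ge\gamma+\lambda\alpha_t$. By (4) and (5), $\lambda\sum_t\alpha_t\le\sqrt{\kappa T}$ and

$$
\gamma t\le\langle\mathbf u,\mathbf w^{(t)}\rangle\le\|\mathbf w^{(t)}_{J(\mathbf z_t)}\|_1+\alpha_t\sqrt{\kappa T}.
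$$

Summing over $t$ and using (4) again gives $\gamma T^2/2\le\kappa T/(2\lambda)+\kappa T/\lambda$. ∎

For $\gamma\le\lambda\le1/2$, the single example $(\lambda+\gamma)\mathbf e_1$ needs more than $\tau/(2\lambda\gamma)$ updates, so this order is correct for fixed $\tau>0$. However, the stronger hypothesis forces $\|\mathbf u\|_1\le1/\lambda$ and an ordinary margin above $\lambda$. From now on we use the condition of Lemma 1.

## 3 Weight Growth and Convergence

Section 3.1 defines the exponent. Section 3.2 bounds the weights in terms of time and of dimension. Section 3.3 derives mistake bounds in exact and in floating point arithmetic. Unless stated otherwise, constants $c,C,\dots$ are positive and depend only on $\lambda$, $\tau$ and the number $\beta$ below. They never depend on $t$ or $d$.

### 3.1 The Exponent of an Example

Let $\zeta_j=|z_j|$. For each $i$ with $\zeta_i>\lambda$, put

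$$
\rho_{ij}=\frac{1-\lambda/\zeta_i}{1+\lambda/\zeta_j},\qquad
F_i(\mathbf z,b)=\sum_{j\in J(\mathbf z)\setminus\{i\}}\frac{\zeta_j}{\zeta_i}\,\rho_{ij}^{\,b}.\tag{6}
$$

The number $\rho_{ij}\in(0,1-\lambda)$ is the efficiency of a transfer from weight $j$ to weight $i$. Define

$$
\beta(\mathbf z)=\min\{b\ge0:\ F_i(\mathbf z,b)\le1\text{ for all }i\text{ with }\zeta_i>\lambda\}.
$$

The equation $F_i=1$ is a weighted form of Moran's equation for the dimension of a self-similar set [11].

Throughout Section 3 we fix $\beta>0$, assume $\beta(\mathbf z)\le\beta$ for all examples, and set

$$
p=2+\frac1\beta,\qquad q=\frac p{p-1}=2-\frac1{\beta+1}.
$$

For $k$ equal magnitudes, the least admissible $\beta$ gives (2). Theorem 5 will show that one finite $\beta$ covers the whole unit ball, so the assumption excludes no data.

**Lemma 3.** *Let $U,D\subseteq J(\mathbf z)$ be disjoint, with $\zeta_j>\lambda$ on $U$. Let $a_j\ge0$ satisfy $\sum_U\zeta_ja_j\le\sum_D\zeta_ja_j$. Then, for $1<r\le p-1$,*

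$$
\sum_U(\zeta_j-\lambda)a_j^r\le(1-\lambda)^{1-\beta(r-1)}\sum_D(\zeta_j+\lambda)a_j^r .
$$

*Proof.* We may assume $U\neq\emptyset$. Denote the left and right sums by $G$ and $L$. Put $Q=\sum_D\zeta_ja_j$ and $b=1/(r-1)\ge\beta$. Choose $i\in U$ maximizing $(1-\lambda/\zeta_i)a_i^{r-1}$. Since $a_i\le Q/\zeta_i$,

$$
G\le Q\,(1-\lambda/\zeta_i)\,a_i^{r-1}\le(1-\lambda/\zeta_i)\,\zeta_i^{1-r}Q^r .
$$

Hölder's inequality gives

$$
Q^r\le L\Big(\sum_D\zeta_j(1+\lambda/\zeta_j)^{-b}\Big)^{r-1}.
$$

Together these yield $G\le F_i(\mathbf z,b)^{1/b}L$. Finally, $F_i(\mathbf z,b)\le(1-\lambda)^{b-\beta}F_i(\mathbf z,\beta)\le(1-\lambda)^{b-\beta}$. ∎

At $r=p-1$ the factor in Lemma 3 equals 1, which leaves no room for $\tau$ or for second-order terms. A lower power supplies that room. Let $r$ be the midpoint of the interval $(\max\{1,p-2\},\,p-1)$, and put

$$
\psi(a)=a^{p-1}+a^r .
$$

Given $\mathbf w$ and $\mathbf z$, let $a_j=|w_j|$ and

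$$
U=\{j:\zeta_j>\lambda,\ w_jz_j\ge0\},\qquad D=\{j:w_jz_j<0\}.
$$

Set $\delta_j=\zeta_j-\lambda$ on $U$ and $\delta_j=\zeta_j+\lambda$ on $D$. Note that $0<\delta_j<2$ and $|U|\le\lambda^{-2}$.

**Lemma 4.** *There are $c_0,C_0$ such that $\langle\mathbf w,\mathbf z\rangle\le\tau$ implies*

$$
\sum_U\delta_j\psi(a_j)-\sum_D\delta_j\psi(a_j)\le C_0-c_0\sum_{U\cup D}\delta_ja_j^r .\tag{7}
$$

*Proof.* Write $G_m=\sum_U\delta_ja_j^m$ and $L_m=\sum_D\delta_ja_j^m$. Define $\hat G_m$ like $G_m$, using $\hat a_j=(a_j-\tau/\lambda)_+$.

Coordinates outside $U\cup D$ have $w_jz_j\ge0$, so $\sum_U\zeta_ja_j\le\tau+\sum_D\zeta_ja_j$. Replacing $a_j$ by $\hat a_j$ on $U$ either makes the left side zero or lowers it by at least $\tau$. Lemma 3 therefore gives $\hat G_{p-1}\le L_{p-1}$ and $\hat G_r\le\theta L_r$, with a constant $\theta<1$.

With $c_0=(1-\theta)/4$, the second inequality implies $\hat G_r-L_r\le-2c_0(\hat G_r+L_r)$. Hence the left side of (7) is at most

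$$
(G_{p-1}-\hat G_{p-1})+(1+2c_0)(G_r-\hat G_r)-2c_0(G_r+L_r).
$$

By the mean value theorem, the first two terms total at most $C\sum_U\delta_j(1+a_j^{p-2})$. Since $p-2<r$, this is at most $c_0G_r+C'|U|$. ∎

### 3.2 Growth of the Weights

A *damped* run is one in which, after each update, any weights may also be moved toward zero. We will use this freedom for rounding errors.

**Theorem 1.** *Every run, damped or not, satisfies $\|\mathbf w^{(t)}\|_p^p\le Ct$. No separability is required.*

*Proof.* Let $\phi(a)=\int_0^a\psi$ and $\Phi(\mathbf w)=\sum_j\phi(|w_j|)\ge\|\mathbf w\|_p^p/p$. One update changes the magnitudes as follows.

- If $j\in U$, then $|w'_j|=a_j+\delta_j$.
- If $j\in D$ and $a_j\ge2$, then $|w'_j|=a_j-\delta_j$.
- If $j\in D$ and $a_j<2$, then $|w'_j|\le2$.
- Otherwise $|w'_j|\le a_j$.

We have $\psi'(a)\le C(1+a^{p-2})$ and $p-2<r$. In the first two cases, Taylor's theorem gives

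$$
\begin{aligned}
\phi(|w'_j|)-\phi(a_j)&\le\pm\delta_j\psi(a_j)+C'\delta_j(1+a_j^{p-2})\\
&\le\pm\delta_j\psi(a_j)+c_0\delta_ja_j^r+C_1,
\end{aligned}
$$

with the plus sign on $U$ and the minus sign on $D$. In the third case all terms are bounded, so the final estimate holds after increasing $C_1$. Summing and applying Lemma 4,

$$
\Phi(\mathbf w')-\Phi(\mathbf w)\le C_0+C_1|U\cup D|.\tag{8}
$$

A single set $D$ can be arbitrarily large, so we bound its size on average. Let $V(\mathbf w)=\|\mathbf w\|_1+\lambda\|\mathbf w\|_0$. In each update at most $\lambda^{-2}$ coordinates have $\zeta_j>\lambda$, and each of them raises $V$ by at most 1. No other coordinate raises $V$.

A coordinate $j\in D$ with $\zeta_j\le\lambda$ has $a_j>0$ and $|w'_j|=(a_j-\zeta_j-\lambda)_+$. It lowers $V$ by at least $\lambda$, whether or not it reaches zero. As $V\ge0$, this happens at most $\lambda^{-3}t$ times in $t$ updates. Thus the sizes $|U\cup D|$ sum to at most $(\lambda^{-2}+\lambda^{-3})t$, and (8) proves the bound. Damping increases neither $\Phi$ nor $V$. ∎

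**Discussion.** At most $Ct/h^p$ weights exceed $h$, whereas (4) allows $\kappa t/h^2$. An $\ell_p$ potential is familiar from the $p$-norm algorithms [6, 7], where it is built in through a link function. That link is a source of the numerical difficulties reported in [16]. Rule (1) has no link, and its exponent comes from the threshold and the data.

In a fixed dimension the growth eventually stops. The perceptron cycling theorem [3] bounds the ordinary perceptron on a finite set of examples, with a radius that depends on the set (see also [2]). For rule (1), one radius serves all streams.

**Theorem 2.** *Let $W_d$ be the supremum of $\|\mathbf w^{(t)}\|$ over all runs on the unit ball of $\mathbb R^d$. Then*

$$
(1-\lambda)\lambda^{1-d}\le W_d\le\frac{3\kappa}{1-\lambda}\,\lambda^{-d}.
$$

*Proof.* Fix a finite run. Let $E_m$ be the maximum of $\|\mathbf w^{(t)}_I\|^2$ over all times and all sets with $|I|=m$. Put $\Delta_m=\sqrt{E_d-E_m}$ and $\omega=\sqrt{1-\lambda^2}$. We claim that

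$$
\Delta_{m-1}\le(\Delta_m+3\kappa)/\lambda\qquad(1\le m\le d).\tag{9}
$$

This is clear if $E_m=E_{m-1}$. Otherwise, let $\mathbf w\to\mathbf w'$ be the first update that attains $E_m$, on a set $I$. Some $i\in I$ has $|w'_i|>|w_i|$. Hence $|z_i|>\lambda$ and $\|\mathbf z_{I^c}\|\le\omega$. With $\sigma=\|\mathbf w_{I^c}\|$ we have $\langle\mathbf w_I,\mathbf z_I\rangle\le\tau+\omega\sigma$, so (3) gives

$$
0<E_m-\|\mathbf w_I\|^2\le\kappa+2\omega\sigma-2\lambda|w'_i|.
$$

It follows that $\sigma^2\le E_d-\|\mathbf w_I\|^2\le\Delta_m^2+\kappa+2\sigma$, and so

$$
\sigma\le\Delta_m+1+\sqrt{\kappa+1}\le\Delta_m+5\kappa/2 .
$$

Substituting back gives $|w'_i|\le(\omega\Delta_m+3\kappa)/\lambda$. Also $E_m\le E_{m-1}+|w'_i|^2$, that is, $\Delta_{m-1}^2\le\Delta_m^2+|w'_i|^2$. The triangle inequality in the plane and the identity $1+\omega^2/\lambda^2=\lambda^{-2}$ now prove (9). Iterating from $\Delta_d=0$ to $\Delta_0=\sqrt{E_d}$ gives the upper bound.

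For the lower bound, fix $\zeta\in(\lambda,1)$ and let $\ell_m=(1-\lambda)\zeta^{1-m}$. We show that from any model, finitely many updates supported on $[m]$ can achieve $\|\mathbf w_{[m]}\|\ge\ell_m$. For $m=1$, use $-\lambda\operatorname{sgn}(w_1)\mathbf e_1$ until $w_1=0$, and then use $\mathbf e_1$.

For the inductive step, first achieve $\|\mathbf w_{[m]}\|\ge\ell_m$. If $\zeta|w_{m+1}|\le\sqrt{1-\zeta^2}\,\ell_m$, present

$$
\mathbf z=\pm\zeta\,\mathbf e_{m+1}-\sqrt{1-\zeta^2}\;\mathbf w_{[m]}/\|\mathbf w_{[m]}\|,
$$

with the sign of $w_{m+1}$ (either sign if it is zero). Then $\langle\mathbf w,\mathbf z\rangle\le0$, and $|w_{m+1}|$ increases by $\zeta-\lambda$. Restore $\|\mathbf w_{[m]}\|\ge\ell_m$ and repeat. When the condition fails, $\|\mathbf w_{[m+1]}\|\ge\ell_m/\zeta=\ell_{m+1}$. Let $\zeta\downarrow\lambda$ to finish. ∎

### 3.3 Convergence with and without Rounding

Define

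$$
N(\mathbf u)=\sum_j\min\{u_j^2,|u_j|^q\}\le\min\{\|\mathbf u\|_2^2,\ \|\mathbf u\|_q^q\}.
$$

**Theorem 3.**

*(a) For every run and every $\mathbf u$,*

$$
t\le\sum_{n\le t}\big(1-\mu(\mathbf u,\mathbf z_n)\big)_++C\|\mathbf u\|_q\,t^{1/p}.
$$

*(b) If $\mathbf u$ is a $\lambda$-separator of $Z$, every run on $Z$ has at most $CN(\mathbf u)$ updates.*

*(c) Under the same hypothesis, the ordinary perceptron makes at most $C\sum_j|u_j|^{2/(p-1)}$ updates on $Z$.*

*Proof.* For (a), sum (5) and apply Hölder's inequality and Theorem 1.

For (b), Young's inequality gives, for any $\epsilon>0$,

$$
|u_jw_j|\le\epsilon(w_j^2+|w_j|^p)+C_\epsilon\min\{u_j^2,|u_j|^q\}.
$$

By (4), (5) and Theorem 1, $t\le\langle\mathbf u,\mathbf w^{(t)}\rangle\le\epsilon(\kappa+C)t+C_\epsilon N(\mathbf u)$. Take $\epsilon=1/(2\kappa+2C)$.

For (c), let $C_0$ be the constant of Lemma 4 for $\tau=1$, and set $v_j=\operatorname{sgn}(u_j)\,\psi^{-1}\big((C_0+1)|u_j|\big)$. For $\mathbf w=\mathbf v$ and $\mathbf z\in Z$, the left side of (7) is at least $(C_0+1)\mu(\mathbf u,\mathbf z)>C_0$, because the coordinates outside $U\cup D$ contribute at most zero to $\mu$. Lemma 4 thus forces $\langle\mathbf v,\mathbf z\rangle>1$. By (4) and (5) with $\lambda=0$, there are at most $\kappa\|\mathbf v\|^2$ updates. Finally, $\psi^{-1}(a)\le a^{1/(p-1)}$. ∎

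**Discussion.** If the margin is $\gamma$ for a target of unit $\ell_1$ or $\ell_q$ norm, part (b) gives $O(\gamma^{-q})$ updates with $q<2$. Up to the constant, it is never worse than the bound $\kappa\|\mathbf u\|^2$ of Section 2.2. The classical bounds of [6, 7, 12] are quadratic in $1/\gamma$, though they require only ordinary separability.

We now allow rounding. Assume that the inputs are stored exactly and that each arithmetic operation has relative error at most $\varepsilon$.

**Corollary 1.** *Fix $0<\xi<\lambda$. Suppose the examples have at most $k$ non-zero entries, satisfy $\beta(\mathbf z)\le\beta$ when (6) is evaluated at $\lambda-\xi$, and have a $(\lambda+\xi)$-separator $\mathbf u$. There are $c,C$, depending also on $\xi$ and $k$, such that if $\varepsilon\le cN(\mathbf u)^{-1/p}$, the computed run has at most $CN(\mathbf u)$ updates and every inner product is computed to within $\xi$.*

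*Proof.* Call $\mathbf w$ safe if $4k^{3/2}\varepsilon(1+\|\mathbf w\|_\infty)\le\xi$. When $k\varepsilon\le1/2$, a computed inner product of length $k$ has error at most $2k\varepsilon\sum_j|w_jz_j|$ [8, Section 3.1]. At a safe model this is at most $\xi$. The two roundings in a coordinate update produce $S(w_j+z_j,\lambda')$ for some $\lambda'$ with

$$
|\lambda'-\lambda|\le\varepsilon(3|w_j+z_j|+1)\le\xi .
$$

An update from a safe model is therefore a damped update with parameters $\lambda-\xi$ and $\tau+\xi$. It also raises $\langle\mathbf u,\mathbf w\rangle$ by at least 1.

If $\mathbf w^{(0)},\dots,\mathbf w^{(t-1)}$ are safe, the proof of Theorem 3(b) gives $t\le CN(\mathbf u)$. Theorem 1 then gives $\|\mathbf w^{(t)}\|_\infty\le C'N(\mathbf u)^{1/p}$. Since $\|\mathbf u\|\ge1$, we have $N(\mathbf u)\ge1$. For small $c$, induction shows that all models are safe. ∎

Thus $\frac1{p-1}\log_2\|\mathbf u\|_q+O(1)$ mantissa bits suffice. The rounding analysis of [16] covers $O(1/\varepsilon)$ updates, which calls for about $2\log_2\|\mathbf u\|_2$ bits. When $p=3$ and the two norms are comparable, the leading term falls by a factor of four.

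## 4 Worst-Case Datasets

In this section $\tau>0$, as in the experiments of [16]. We use explicit datasets to settle three questions:

i. Are the exponents $p$ and $q$ attained for every pattern of magnitudes?

ii. What are they when only $\|\mathbf z\|\le1$ is known?

iii. Does thresholding always produce a sparser model?

### 4.1 Sharpness for Every Pattern of Magnitudes

The construction forces one large weight through layers of smaller ones. Layering of this kind is familiar from threshold functions with large weights and from adversaries for greedy balancing [1, 14, 15]. Here the ratios between layers are chosen to give equality in Lemma 3.

**Theorem 4.** *Let $\|\mathbf x\|\le1$, let $\mathbf x$ have $k$ non-zero entries, and let $\beta=\beta(\mathbf x)>0$. For all large $h$ there is a set $Z_h$ of $O(\log^{k-1}h)$ examples, each obtained from $\mathbf x$ by relocating entries and changing signs, such that:*

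*(a) $Z_h$ has a $\lambda$-separator with $\|\mathbf u\|_1=O(h^{p-1})$;*

*(b) every complete run on $Z_h$ has $\Theta(h^p)$ updates and ends with $\|\mathbf w\|_\infty=\Theta(h)$;*

*(c) every complete run of the ordinary perceptron on $Z_h$ has $\Theta(h^2)$ updates.*

*The constants may depend on $\mathbf x$.*

*Proof.* Since $\beta>0$, some index has $F_i(\mathbf x,\beta)=1$. Call it 0, and number the other non-zero entries $1,\dots,n$, where $n=k-1$. Put $g_j=\rho_{0j}^{\,\beta}\in(0,1)$. As $g_j^{p-2}=\rho_{0j}$,

$$
\sum_{j=1}^n\zeta_jg_j=\zeta_0,\qquad\sum_{j=1}^n(\zeta_j+\lambda)g_j^{p-1}=\zeta_0-\lambda.\tag{10}
$$

For $\nu\in\mathbb Z_{\ge0}^n$ let $h_\nu=h\prod_jg_j^{\nu_j}$. The child $\nu+j$ is obtained by increasing $\nu_j$ by one. Let $h_*=2/\min_jg_j$ and assume $h>h_*$. Call $\nu$ *inner* if $h_\nu>h_*$, and a *leaf* if it is a child of an inner node without being inner. There are $O(\log^nh)$ such nodes, and all have $h_\nu>2$. For each fixed $m>0$,

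$$
\sum_\nu h_\nu^m\le h^m\prod_j(1-g_j^m)^{-1}=O(h^m).\tag{11}
$$

Use one feature $\mathbf e_\nu$ per node and $n$ auxiliary features $\mathbf f_1,\dots,\mathbf f_n$. The set $Z_h$ consists of

$$
\zeta_0\mathbf e_\nu-\sum_j\zeta_j\mathbf e_{\nu+j}\quad(\nu\text{ inner}),\qquad
\zeta_0\mathbf e_\nu\pm\sum_j\zeta_j\mathbf f_j\quad(\nu\text{ a leaf}).
$$

Set $u_\nu=K(h_\nu^{p-1}-1)\ge K$, and let $\mathbf u$ vanish on the auxiliary features. A leaf example has $\mu\ge K(\zeta_0-\lambda)$. By (10), an inner example has

$$
\mu=K\Big(\sum_j(\zeta_j+\lambda)-(\zeta_0-\lambda)\Big)\ge K\lambda,
$$

since $\sum_j\zeta_j>\zeta_0$. Taking $K$ to be a large constant and using (11) proves (a).

Next, suppose $\langle\mathbf w,\mathbf z\rangle>\tau$ on $Z_h$. Adding the two constraints at a leaf gives $w_\nu>\tau\ge\tau h_\nu/h_*$. The first identity in (10) carries the inequality $w_\nu>\tau h_\nu/h_*$ from the children of an inner node to that node. At the root we obtain

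$$
\|\mathbf w\|_\infty>\tau h/h_* .\tag{12}
$$

By Theorem 3(b), every run has $O(h^{(p-1)q})=O(h^p)$ updates. In particular, complete runs exist. By (12) and Theorem 1, a complete run has $\Omega(h^p)$ updates. Theorem 1 also bounds its weights by $O(h)$, which proves (b).

For (c), the upper bound follows from Theorem 3(c) and (11). The lower bound follows from (12) and (4) with $\lambda=0$. ∎

Choosing $h$ of order $t^{1/p}$ shows that Theorem 1 is attained by a single weight. Choosing $h$ of order $B^{1/(p-1)}$ gives $\Omega(B^q)$ updates with $\|\mathbf u\|_1\le B$. Neither bound loses a logarithmic factor, and no order of presentation avoids the cost.

### 4.2 A Phase Transition on the Unit Ball

Let $\beta^*$ be the supremum of $\beta(\mathbf x)$ over $\|\mathbf x\|\le1$ in all dimensions, and let $p^*,q^*$ be the corresponding exponents. Put $\lambda_c=2/(3\sqrt3)\approx0.385$.

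**Theorem 5.** *For examples in the unit ball of arbitrary dimension, the largest weight reachable within $t$ updates is $\Theta(t^{1/p^*})$. The largest number of updates on a set having a $\lambda$-separator with $\|\mathbf u\|_1\le B$ is $\Theta(B^{q^*})$ as $B\to\infty$. Moreover:*

*(a) if $\lambda\ge\lambda_c$, then $p^*=3$ and $q^*=3/2$;*

*(b) if $\lambda<\lambda_c$, then $2+\sqrt e\,\lambda\le p^*<3$;*

*(c) if $\lambda<1/3$, then $p^*\le2+\log_8\frac{1+3\lambda}{1-3\lambda}$.*

*Proof.* We first locate $\beta^*$. From (6),

$$
F_i(\mathbf x,1)=\frac{\zeta_i-\lambda}{\zeta_i^2}\sum_{j\ne i}\frac{\zeta_j^2}{\zeta_j+\lambda}\le\frac{(\zeta_i-\lambda)(1-\zeta_i^2)}{\lambda\zeta_i^2}.\tag{13}
$$

Fix $\zeta_i\in(\lambda,1)$ and spread the remaining squared norm equally over $n$ entries. As $n\to\infty$, equality is approached in (13), and $F_i(\mathbf x,b)\to\infty$ for every $b<1$. Thus $\beta^*\ge1$.

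The right side of (13) is at most 1 exactly when $\zeta_i(1-\zeta_i^2)\le\lambda$. The maximum of $\zeta(1-\zeta^2)$ is $\lambda_c$, attained at $1/\sqrt3>\lambda_c$. Hence $\beta^*=1$ if and only if $\lambda\ge\lambda_c$.

For $b\ge1$, write $v_j=\lambda/\zeta_j$. The inequalities $v(1-v)^b\le1/(eb)$ and $v(1+v)^{-b}\le1/b$ give

$$
F_i(\mathbf x,b)=\frac{v_i(1-v_i)^b}{\lambda^2}\sum_{j\in J(\mathbf x)\setminus\{i\}}\zeta_j^2\,\frac{v_j}{(1+v_j)^b}\le\frac1{e\lambda^2b^2}.
$$

For $\lambda<\lambda_c$ we may take $b=1/(\sqrt e\,\lambda)$. This proves (a) and (b). Part (c) is (2) with $k=9$ and $\zeta=1/3$.

The upper bounds on weights and updates follow from Theorems 1 and 3. We prove the lower bounds in two cases.

*Case $\lambda<\lambda_c$.* By Theorem 4, it suffices to show that $\beta^*$ is attained. Choose vectors $\mathbf x_m$ and numbers $b_m\to\beta^*$ with $b_m\ge b_0>1$ and $F_1(\mathbf x_m,b_m)=1$. Apart from a factor that depends only on $\zeta_1$ and $b$, the $j$-th term of $F_1$ is

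$$
\zeta_j^2\cdot\zeta_j^{\,b-1}(\zeta_j+\lambda)^{-b}.
$$

The second factor is increasing on $[0,(b-1)\lambda]$. So two entries other than the first, with magnitudes $\zeta,\zeta'<\zeta_*=(b_0-1)\lambda/\sqrt2$, can be merged into one of magnitude $\sqrt{\zeta^2+\zeta'^2}$. This preserves the norm and does not decrease $F_1$.

After repeated merging, each vector has at most $2+\zeta_*^{-2}$ non-zero entries. Place the vectors in a common dimension and pass to a convergent subsequence. The function $F_1$ extends continuously to $\zeta_1=\lambda$, where it vanishes, and to $\zeta_j=0$. The limit $\mathbf x$ therefore has $\zeta_1>\lambda$ and $F_1(\mathbf x,\beta^*)\ge1$. As $F_1(\mathbf x,\cdot)$ is strictly decreasing, $\beta(\mathbf x)=\beta^*$.

*Case $\lambda\ge\lambda_c$.* For an integer $h$, put $n=h^2$, $\zeta_0=(1+\lambda)/2$ and $\zeta=\sqrt{1-\zeta_0^2}/h$. Take the examples

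$$
\mathbf e_1,\ \dots,\ \mathbf e_n,\qquad\zeta_0\mathbf e_0-\zeta\sum_{j=1}^n\mathbf e_j .
$$

They have the $\lambda$-separator with $u_j=1/(1-\lambda)$ for $j\ge1$ and $u_0=\big(1+n(\zeta+\lambda)u_1\big)/(\zeta_0-\lambda)$. Its $\ell_1$ norm is $O(h^2)$, so every run has $O(h^3)$ updates. A complete run ends with $w_0>\tau\zeta n/\zeta_0=\Omega(h)$. By Theorem 1 it has $\Omega(h^3)$ updates. Both lower bounds follow. ∎

**Discussion.** The upper bound $O(t^{1/p^*})$ also holds for stochastic gradient descent with unit step and active-feature thresholding, under any convex, non-negative, 1-Lipschitz margin loss $L$, such as the logistic loss. With $a=y\langle\mathbf w,\mathbf x\rangle$, the step $\mathbf z=-L'(a)y\mathbf x$ lies in the unit ball. Convexity gives $\langle\mathbf w,\mathbf z\rangle=-aL'(a)\le L(0)$. The iterates thus form a damped run with $\tau=L(0)$.

### 4.3 Sparsity Comparison

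Each extra update is a chance for an irrelevant feature to enter the model. Theorem 4 turns this into a polynomial gap.

**Corollary 2.** *Let $\lambda<1/2$ and $p=2+\log_2\frac{1+2\lambda}{1-2\lambda}$. For all large $h$ there is a stream with a $\lambda$-separator, each of whose examples has four non-zero entries $\pm1/2$, on which rule (1) ends with $\Theta(h^p)$ non-zero weights and the ordinary perceptron ends with $\Theta(h^2)$.*

*Proof.* Take $Z_h$ for $\mathbf x=(\frac12,\frac12,\frac12)$ and present it cyclically. At each presentation, append a feature of value $1/2$ that never occurs again. The $\lambda$-separator extends by zeros.

The appended feature has weight zero when it appears, so each algorithm performs a complete run on $Z_h$ in the original coordinates. Each update leaves exactly one new non-zero weight on an appended feature. There are only $O(\log^2h)$ original features, so Theorem 4 gives the result. ∎

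At $\lambda=1/6$, for example, the thresholded model has $\Theta(h^3)$ features and the unthresholded model has $\Theta(h^2)$. This is a worst-case statement and does not contradict the sparsity observed on text data in [16].

## 5 Conclusions

Thresholding only the active features gives a perceptron whose weights behave differently from those under either no shrinkage or full shrinkage. They grow like $t^{1/p}$, with $p$ determined by (6), and in dimension $d$ they stay within a radius of order $\lambda^{-d}$. The conjugate exponent gives the exact order of the mistake bound. On the unit ball, the growth exponent reaches $1/3$ at $\lambda=2/(3\sqrt3)$ and stays there.

Slow growth has both a benefit and a cost. It lowers the precision needed for convergence. It also makes large weights expensive to learn, which can increase the number of updates and the size of the final model.

Our lower bounds concern this algorithm rather than all online learners, and those of Section 4 assume $\tau>0$. We have not tracked the dependence of the constants in Theorems 1 and 3 on $\lambda$. Below the transition, $p^*$ is characterized by a finite-dimensional maximization, for which we have no closed form.
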